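# Annealing and the Normalized N-Cut at Finite Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gedeon, Parker, Campion and Aldworth introduced an annealing problem whose zero temperature solution is the normalized $N$-cut of an associated graph. We show that a fixed positive temperature already gives a nearly optimal cut. At inverse temperature $\beta>\ln 4$, rounding any global maximizer yields a cut within a factor $\beta/(\beta-\ln4)$ of the optimum, plus a term that is $O(e^{-2\beta}/\beta)$ for large $\beta$. These bounds depend neither on the graph nor on $N$. Examples with two classes attain the factor in the limit and show that an additive term of this order is necessary. We also bound the first phase transition of the global maximizer, which for $N\ge3$ can precede the spectral bifurcation. Finally, for any weighted graph we construct one annealing problem, with one extra vertex and one extra class, whose global maximizers round to exactly optimal $K$-cuts for all $2\le K\le N$, on explicit temperature intervals. We make no claim about the cost of finding global maximizers.

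*Key words:* Clustering, annealing, normalized cut, approximation ratio, phase transition.

## 1 Introduction

A common way to cluster data is to encode similarities as the weights of a graph $G=(V,w)$ and to look for a partition that cuts little weight. For $S,S'\subset V$ let $links(S,S')$ be the sum of $w_{ij}$ over $i\in S$, $j\in S'$. For a partition $A$ of $V$ into $N$ nonempty sets put

$$C(A)=\sum_{\mu=1}^N\phi(A_\mu),\qquad \phi(S)=\frac{links(S,V\setminus S)}{links(S,V)}.$$

Then $C(A)/N$ is the *normalized $N$-cut* of Shi and Malik [2] and Yu and Shi [3]. We denote the minimum of $C(A)$ by $C_N$. Computing it is NP-hard [2]. Spectral relaxations are tractable, but their general guarantees lose a square root; see [4] and the sharp higher-order Cheeger inequality of Li [5].

Annealing methods [6] instead assign vertices $y$ to classes $\mu$ with probabilities $q(\mu|y)$, and reward the entropy of the assignment. Gedeon, Parker, Campion and Aldworth [1] found a cost function $H(T|Y)+\beta Z(X,T)$ that links the two approaches. They proved that its solution at $\beta=\infty$ is generically an optimal $N$-cut, and that the uniform assignment first bifurcates in the direction of the relaxed 2-cut. They also proposed, without proof, that intermediate temperatures give approximate $K$-cuts. Later work studied the bifurcations of related cost functions [7,8] and derived cut objectives as approximations to the information bottleneck [9].

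These results do not say how good the cut is at a finite $\beta$. Bounding the entropy by $\ln N$ gives the standard estimate

$$C(A)\le C_N+\frac{2\ln N}{\beta} \tag{1}$$

for the rounded maximizer. It certifies a relative error $\epsilon$ only when $\beta\ge 2\ln N/(\epsilon C_N)$, so it is weakest on graphs with the clearest clusters. The sharper estimates for entropic penalties that we know of depend on a gap. Weed [12] proves an exponential rate for linear programs in terms of the gap between optimal and suboptimal vertices. For $K$-means, whose weighted version includes the normalized cut [10], the recent paper [11] compares the soft and hard objectives both uniformly and under a margin condition.

In the ***forward*** problem, in the terminology of [1], the graph is derived from a given distribution $p(X,Y)$. Our main result, Theorem 1, states that for $\beta>\ln4$ every rounded global maximizer satisfies

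$$C(A)\le\frac{\beta\,C_N+Me^{-2\beta}}{\beta-\ln 4},$$

where $M$ is an absolute constant. No gap, balance or genericity is assumed. When $C_N>0$, relative error $\epsilon$ is therefore reached at $\beta=\max\{4/\epsilon,\frac12\ln(1/C_N)+O(1)\}$. Compared with (1), the dependence on $N$ disappears and the dependence on $1/C_N$ drops from linear to logarithmic. The proof rests on an inequality between entropy and $\chi^2$-information. The same inequality bounds the temperature at which the uniform assignment stops being a global maximizer (Theorem 3).

In the ***inverse*** problem the graph is given and we choose the distribution. Theorem 6 justifies the following procedure.

1. **Input:** a weighted graph $G$ with positive degrees and an integer $2\le N\le|V|$.
2. **Output:** an optimal normalized $K$-cut of $G$ for every $2\le K\le N$.
3. **Procedure:**
   - build the distribution (14), with $\tau=1/(2N)$ and $\eta$ sufficiently small;
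   - for each $K$, take a global maximizer with $N+1$ classes at $\beta=4/(N+1-K)$;
   - send each vertex of $G$ to its most probable class.

All our results concern global maximizers. We do not assert that numerical continuation finds them.

Section 2 fixes notation. Sections 3 and 4 treat the forward and inverse problems, and section 4.1 gives the examples showing that Theorem 1 is sharp. Auxiliary results are proved in the Appendix.

## 2 Preliminaries

### 2.1 The graph and its relaxed cut

Let $p(X,Y)$ be a distribution on a finite set, with positive marginals. As in [1], its graph has vertex set $Y$ and weights

$$w_{yy'}=\sum_x \frac{p(x,y)p(x,y')}{p(x)},$$

loops included. The degree of $y$ is $p(y)$. We write $Ef=\sum_yp(y)f(y)$, $\langle f,f'\rangle=E(ff')$ and $\|f\|^2=\langle f,f\rangle$.

The matrix $R$ with entries $w_{yy'}/p(y)$ is stochastic and self-adjoint for this inner product. Since $\langle f,Rf\rangle$ is the second moment of the conditional expectation of $f(Y)$ given $X$, the spectrum of $R$ lies in $[0,1]$. Let $\lambda$ be the largest eigenvalue of $R$ on functions of mean zero, and let $\mathcal V$ be its eigenspace within those functions. The nonzero elements of $\mathcal V$ are the solutions of the relaxed normalized 2-cut problem [1,2].

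### 2.2 The annealing problem

Fix $2\le N\le|Y|$. An *assignment* $q$ consists of functions $q_\mu=q(\mu|\cdot)\ge0$, $1\le\mu\le N$, with sum one. It defines a class variable $T$ with masses $p_\mu=Eq_\mu$. For $f\ge0$ set

$$a(f)=\frac{\langle f,Rf\rangle}{Ef},\qquad a(0)=0.$$

We have $0\le a(f)\le\max f$, so $a$ is continuous. Define

$$\chi^2(q)=\sum_\mu a(q_\mu)-1,\qquad c_\mu=1-a(q_\mu),\qquad C(q)=\sum_\mu c_\mu=N-1-\chi^2(q).$$

For nonempty $S$ we have $a(1_S)=1-\phi(S)$. Hence $C(q)$ agrees with $C(A)$ on partitions, which is the computation behind Theorem 1 of [1].

The function $Z$ of [1] equals $\chi^2/(2\ln2)$, and entropy is measured there in bits. We measure $H(q)=H(T|Y)$ in nats. The annealing problem of [1], with the same $\beta>0$, is then to maximize

$$F(q)=H(q)+\frac\beta2\chi^2(q). \tag{2}$$

A *maximizer* always means a global maximizer of (2). A *rounding* of $q$ sends each vertex to a most probable class, with ties broken arbitrarily. If fewer than $N$ classes are used, they are split arbitrarily until there are $N$.

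By Lemma 9 in the Appendix, every maximizer has positive class masses and the Gibbs form

$$q_\mu=\frac{e^{\beta u_\mu}}{\sum_\nu e^{\beta u_\nu}},\qquad u_\mu=\frac{Rq_\mu-\frac12+\frac12c_\mu}{p_\mu}. \tag{3}$$

The same lemma shows that each rounding $A$ of a maximizer satisfies

$$\frac\beta2C(A)\le\frac\beta2C(q)-H(q)+H_\infty(q),\qquad H_\infty(q):=-E\ln\max_\mu q_\mu. \tag{4}$$

We write $h$ for the binary entropy, and recall that

$$h\Big(\frac{1-m}2\Big)=\ln2-\sum_{j\ge1}\frac{m^{2j}}{2j(2j-1)},\qquad |m|\le1. \tag{5}$$

## 3 The forward problem

We first extend the zero temperature theorem of [1] to finite $\beta$.

**Theorem 1** *There is an absolute constant $M$ with the following property. For every $p(X,Y)$, every $2\le N\le|Y|$ and every $\beta>\ln4$, each rounding $A$ of each maximizer satisfies*

$$(\beta-\ln4)\,C(A)\le\beta\,C_N+\min\Big\{\frac{8e^{-\beta}}\beta,\;Me^{-2\beta}\Big\}.$$

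There are finitely many partitions, so $A$ is exactly optimal for all sufficiently large $\beta$, whether or not $p$ is generic.

The proof needs an entropy bound that does not involve $N$. For an assignment with positive class masses, define three functions of $y$:

$$g=\sum_\mu\frac{q_\mu(1-q_\mu)}{p_\mu},\qquad \delta=\min\Big\{\frac12,\,1-\max_\mu q_\mu\Big\},\qquad b=4\delta(1-\delta).$$

Also let

$$\Psi(x)=h\Big(\frac{1-\sqrt{1-x}}2\Big)\quad(0\le x\le1),\qquad \Psi(x)=\ln(1+x)\quad(x\ge1).$$

By (5), both pieces are increasing and concave, and both have slope $1/2$ at $x=1$. Thus $\Psi$ is increasing and concave. The following Proposition is proved in the Appendix.

**Proposition 2** *At every $y$ we have $b\le g$ and*

$$H(T|Y=y)\le\min\Big\{\Psi(g),\;h(\delta)+\frac{g-b}2\Big\}.$$

**Proof of Theorem 1.** Let $q$ be a maximizer and put $\theta=(\ln4)/\beta\in(0,1)$.

*Step 1: reduction to single vertices.* Comparing $q$ with an optimal partition gives $\frac\beta2C(q)-H(q)\le\frac\beta2C_N$. We add this to $1-\theta$ times (4) and obtain

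$$(\beta-\ln4)C(A)-\beta C_N\le2\Gamma,\qquad \Gamma:=\theta H(q)+(1-\theta)H_\infty(q)-C(q)\ln2. \tag{6}$$

Let $\Delta=\sum_\mu(q_\mu-Rq_\mu)^2/p_\mu$. Since $I-R\succeq(I-R)^2$,

$$p_\mu c_\mu=E\,q_\mu(1-q_\mu)+\langle q_\mu,(I-R)q_\mu\rangle\ge E\,q_\mu(1-q_\mu)+\|q_\mu-Rq_\mu\|^2.$$

Therefore

$$C(q)\ge Eg+E\Delta,\qquad \sigma:=C(q)-Eb\ge E(g-b+\Delta)\ge0. \tag{7}$$

At every vertex,

$$-\ln\max_\mu q_\mu\le-\ln(1-\delta)+\frac{g-b}2.$$

If $\max q_\mu\ge1/2$, this follows from $b\le g$. Otherwise $\delta=1/2$, and it follows from Proposition 2 because the left side is at most $H(T|Y=y)$.

Put $\ell=\ln\frac{1-\delta}\delta$, which is finite by (3). Then $h(\delta)=\delta\ell-\ln(1-\delta)$. By convexity on $[0,1/2]$ we have $-\ln(1-\delta)\le\delta\ln4=\theta\beta\delta$. Also $b\ln2=2\theta\beta\delta(1-\delta)$. Together with Proposition 2 these give

$$\theta H(T|Y=y)-(1-\theta)\ln\max_\mu q_\mu\le\xi+b\ln2+\frac{g-b}2,\qquad \xi:=\theta\delta\big(\ell-\beta(1-2\delta)\big).$$

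We average over $y$ and use $Eg\le C(q)$ and $\ln2-\frac12>\frac16$. The result is

$$\Gamma\le E\xi-\sigma/6. \tag{8}$$

*Step 2: the first bound.* Suppose that $\xi(y)>0$. Then $\delta<1/2$ and

$$2\beta\delta<\frac{2\delta\ell}{1-2\delta}=\frac{2\ell}{e^\ell-1}\le2.$$

Hence $\ell>\beta-2$. Using $\delta\le e^{-\ell}$ and $xe^{-x}\le e^{-1}$, we get

$$\delta<e^{2-\beta},\qquad \xi\le\theta e^{-\ell}(\ell-\beta+2)\le\theta e^{1-\beta}. \tag{9}$$

Thus $2\Gamma\le2\theta e^{1-\beta}<8e^{-\beta}/\beta$, which is the first bound.

*Step 3: the second bound.* By Step 2 we may assume that $\beta$ exceeds a large absolute constant, at the price of enlarging $M$. All implied constants in this step are absolute. If $\sigma\ge6e^{1-\beta}$, then $\Gamma\le0$ by (8) and (9). So assume $\sigma<6e^{1-\beta}$. By (7) and (8), it suffices to show that at every vertex

$$\xi\le\frac{g-b+\Delta}6+O(e^{-2\beta}). \tag{10}$$

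Fix $y$ with $\xi>0$, and note that $\xi\le\theta\delta\ell$. If $\ell\ge2\beta$, then $\xi\le\theta\ell e^{-\ell}\le3e^{-2\beta}$. Otherwise $\xi\le3\delta$, and (10) holds unless $g-b+\Delta<18\delta$. We are left with the case

$$\xi\le3\delta,\qquad g<22\delta,\qquad\Delta<18\delta,$$

in which we show that $\delta=O(e^{-2\beta})$.

Let $\mu$ be the class with $q_\mu(y)=1-\delta$. The bound on $g$ gives

$$p_\mu>\frac1{44},\qquad \sum_{\nu\ne\mu}\frac{q_\nu(y)}{p_\nu}<44\delta.$$

Classes of mass less than $1/88$ therefore receive total probability at most $\delta/2$ at $y$. There are at most $88$ other classes. Hence some $\nu\ne\mu$ has $p_\nu\ge1/88$ and $q_\nu(y)\ge\delta/176$.

By (9) and the bound on $\Delta$, we have $Rq_\mu(y)=1+O(e^{-\beta/2})$ and $Rq_\nu(y)=O(e^{-\beta/2})$. Substitution in (3) gives

$$u_\mu(y)-u_\nu(y)=\frac12\Big(\frac1{p_\mu}+\frac1{p_\nu}\Big)+\frac12\Big(\frac{c_\mu}{p_\mu}-\frac{c_\nu}{p_\nu}\Big)+O(e^{-\beta/2}).$$

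The first term is at least $2$, because $p_\mu+p_\nu\le1$. The second is $O(\sigma^{1/4})=O(e^{-\beta/4})$ by Lemma 10 in the Appendix. Consequently

$$\frac\delta{176}\le\frac{q_\nu(y)}{q_\mu(y)}\le\exp\big(-2\beta+O(\beta e^{-\beta/4})\big)=O(e^{-2\beta}).$$

This proves (10) and the Theorem. □

We now turn to high temperatures. Theorem 2 of [1] shows that the uniform assignment $q_\mu=1/N$ loses *local* stability at $\beta=1/\lambda$, for every $N$. This assignment has $F=\ln N$ at all $\beta$, and $F(q)$ is nondecreasing in $\beta$ for every $q$. So there is a threshold $\beta_c$ such that the uniform assignment is a *global* maximizer exactly when $\beta\le\beta_c$.

**Theorem 3** *Assume $\lambda>0$.*

1. *We have $\dfrac2{N\lambda}\le\beta_c\le\dfrac1\lambda$. For no $N$ can the constant $2/N$ be replaced by $2/(N-1)$.*
2. *Let $N=2$, so that $\beta_c=1/\lambda$. For $\beta>\beta_c$, the function $m=q_1-q_2$ of any maximizer satisfies $0<\|m\|^2\le6(\beta\lambda-1)$. The distance from $m/\|m\|$ to $\mathcal V$ tends to zero as $\beta\downarrow\beta_c$.*
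3. *Let $N\ge3$, and suppose that $Ev^3\neq0$ for some $v\in\mathcal V$. Then $\beta_c<1/\lambda$, and the maximizers stay a positive distance from the uniform assignment as $\beta\downarrow\beta_c$.*

**Proof.** Let $q$ be a maximizer and set $J=\sum_\mu\|q_\mu-p_\mu\|^2/p_\mu=N-1-Eg$. This is the $\chi^2$-information between $Y$ and $T$. We have

$$\chi^2(q)=\sum_\mu\frac{\langle q_\mu-p_\mu,R(q_\mu-p_\mu)\rangle}{p_\mu}\le\lambda J.$$

Proposition 2, Jensen's inequality and the tangent to $\Psi$ at $N-1$ give

$$H(q)\le\Psi(N-1-J)\le\ln N-J/N. \tag{11}$$

So $F(q)\le\ln N$ when $\beta\le2/(N\lambda)$, which is the lower bound.

Take $v\in\mathcal V$ with $\|v\|=1$. For small $|s|$ let $q_1=(1+(N-1)sv)/N$, and let $q_\mu=(1-sv)/N$ for $\mu>1$. Then $\chi^2(q)=\lambda(N-1)s^2$, and expanding the entropy yields

$$F(q)-\ln N=\frac{N-1}2(\beta\lambda-1)s^2+\frac{(N-1)(N-2)}6\,s^3Ev^3+O(s^4). \tag{12}$$

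This gives $\beta_c\le1/\lambda$.

For the last assertion of part 1, let $X=Y$ take $N$ values, one of which has mass $\eta$. Then $\lambda=1$. Give that value a class of its own, and spread every other value uniformly over the remaining classes. This assignment has $\chi^2=1$ and $H=(1-\eta)\ln(N-1)$. Therefore

$$\limsup_{\eta\to0}\beta_c\le2\ln\frac N{N-1}<\frac2{N-1}.$$

For part 2 write $m=\bar m+m_1+m_2$, where $\bar m=Em$, $m_1\in\mathcal V$, and $m_2$ is orthogonal to $\mathcal V$ and to the constants. There is $\gamma>0$, depending only on $R$, such that $\langle m_2,Rm_2\rangle\le(\lambda-\gamma)\|m_2\|^2$. Direct computation gives

$$\chi^2(q)=\frac{\langle m-\bar m,R(m-\bar m)\rangle}{1-\bar m^2},\qquad \frac{\|m-\bar m\|^2}{1-\bar m^2}=\|m\|^2-\frac{\bar m^2(1-\|m\|^2)}{1-\bar m^2}. \tag{13}$$

By (5) and (13), a maximizer satisfies

$$0\le2(F-\ln2)\le(\beta\lambda-1)\|m\|^2-\frac{\|m\|^4}6-\beta\lambda\bar m^2(1-\|m\|^2)-\beta\gamma\|m_2\|^2.$$

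For $\beta>\beta_c$ we have $m\ne0$, so $\|m\|^2\le6(\beta\lambda-1)$. The same inequality then shows that $(\bar m^2+\|m_2\|^2)/\|m\|^2\to0$ as $\beta\downarrow\beta_c$.

For part 3, expression (12) is positive at $\beta=1/\lambda$ for a small $s$ of the appropriate sign. It stays positive at slightly smaller $\beta$, so $\beta_c<1/\lambda$. Fix $\beta'\in(\beta_c,1/\lambda)$. At $\beta'$ and $q_\mu=1/N+x_\mu$, Taylor expansion gives

$$F(q)-\ln N\le-\frac N2(1-\beta'\lambda)\sum_\mu\|x_\mu\|^2+O(|x|^3).$$

Hence $F\le\ln N$ on a fixed neighborhood of the uniform assignment, for all $\beta\le\beta'$. For $\beta_c<\beta\le\beta'$, that neighborhood contains no maximizer. □

**Remark 4** For $N\ge3$ the example in part 1 has $\beta_c<1$. The statement in [1, section 2.2] that the uniform assignment is the only solution for $\beta\le1$ therefore does not hold globally. The cubic term in (12) is the familiar cause of the first order transition in the mean field Potts model [14]. Subcritical branches for mutual information cost functions were found in [7].

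## 4 The inverse problem

Let $G=(V,w)$ now be any graph with symmetric nonnegative weights and positive degrees, and let $2\le N\le|V|$. Let $W$ be the weight matrix, $D$ the diagonal matrix of degrees, and $L=I-D^{-1}W$. Up to section 4.1, the symbols $\phi$, $C(A)$ and $C_K$ refer to $G$.

We first use the edge construction of [1]. Let $X$ be an ordered pair $(i,j)$ drawn with probability proportional to $w_{ij}$, and let $Y$ be $i$ or $j$ with equal probability. Then $R=I-L/2$, so the cost of every partition in the associated graph is half its cost in $G$.

**Corollary 5** *Suppose that $C_N>0$ and $0<\epsilon\le1$. For the edge construction and*

$$\beta\ge\max\Big\{\frac4\epsilon,\ \frac12\ln\frac{2M}{C_N}\Big\},$$

*every rounding of every maximizer satisfies $C(A)\le(1+\epsilon)C_N$.*

**Proof.** Theorem 1 gives $(\beta-\ln4)C(A)\le\beta C_N+2Me^{-2\beta}\le(\beta+1)C_N$. Moreover $1+\ln4\le4-\ln4\le\epsilon(\beta-\ln4)$. □

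For a connected unweighted graph on $n$ vertices we have $C_N\ge n^{-2}$, so $\beta=O(1/\epsilon+\ln n)$ suffices.

We next construct a distribution for which the temperature selects the number of clusters. We add a heavy isolated vertex $o$, which gains entropy by occupying many classes. As $\beta$ grows, it releases these classes to $G$ one at a time.

Let $\pi$ be the probability on $V$ proportional to the degrees, and let $\Pi$ be the orthogonal projection onto the constants in $L^2(\pi)$. In this space $L$ is self-adjoint, its spectrum lies in $[0,2]$, and $L\Pi=0$. Fix $0<\tau<1$ and set

$$t=\frac{\tau\,\pi_{\min}}5,\qquad Q=\Pi+\frac1{\sqrt2}(I-\Pi)(I-tL)^{1/2}.$$

Note that $tN\le\tau/5$. The operator $Q$ is self-adjoint and fixes the constants.

The entries of $Q$ are positive. Indeed, the matrix $Q_0$ obtained at $t=0$ has $Q_0(y,x)\ge(1-2^{-1/2})\pi(x)$. Also $\|Q-Q_0\|\le\sqrt2\,t$, so

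$$|Q(y,x)-Q_0(y,x)|\le\sqrt2\,t\sqrt{\pi(x)/\pi(y)}\le\frac{\sqrt2}5\pi(x)<(1-2^{-1/2})\pi(x).$$

For $0<\eta<1/2$ we can therefore let $X$ and $Y$ both range over $V\cup\{o\}$, with

$$p(o,o)=1-\eta,\qquad p(x,y)=\eta\,\pi(y)Q(y,x)\quad(x,y\in V), \tag{14}$$

and all other entries zero. Here $X$ takes only $|V|+1$ values. Finally, define the increasing sequence

$$B_k=4\ln\frac{N+2-k}{N+1-k}\quad(1\le k\le N),\qquad B_{N+1}=\infty.$$

**Theorem 6** *Given $G$, $N$ and $\tau$, there is $\eta_0>0$ such that the following holds for $0<\eta<\eta_0$. Consider problem (2) for the distribution (14) with $N+1$ classes. If $2\le K\le N$ and*

$$(1+\tau)B_K\le\beta\le(1-\tau)B_{K+1},$$

*then sending each vertex of $V$ to a most probable class of any maximizer produces exactly $K$ nonempty sets, and these form an optimal normalized $K$-cut of $G$.*

The intervals do not depend on $G$. For $\tau\le1/(2N)$ the $K$-th interval contains $4/j$, where $j=N+1-K$. This follows from $j\ln(1+\frac1j)\le1-\frac1{2(j+1)}$ and, for $j\geq 2$, from $j\ln\frac j{j-1}\ge1+\frac1{2j}$.

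**Proof.** Below, $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly in the assignment, in $K$, and in $\beta\ge B_2$.

The matrix $R$ has the block $1$ at $o$ and the block $Q^2=\frac12(\Pi+I-tL)$ on $V$. For $f:V\to[0,1]$ let $a_V(f)=\langle f,Q^2f\rangle_\pi/E_\pi f$, with $a_V(0)=0$. Then

$$a_V(f)\le\frac{1+E_\pi f}2,\qquad a_V(1_S)=\frac{1+\pi(S)-t\phi(S)}2\quad(S\ne\emptyset). \tag{15}$$

Given any assignment $q$, put $s_\mu=q_\mu(o)$ and $f_\mu=q_\mu|_V$. Call the class $\mu$ *free* if $s_\mu<\sqrt\eta$. For small $\eta$, the number $k$ of free classes is at most $N$. A nonempty class has

$$a(q_\mu)=\frac{(1-\eta)s_\mu^2+\eta\langle f_\mu,Q^2f_\mu\rangle_\pi}{(1-\eta)s_\mu+\eta E_\pi f_\mu}.$$

This is always at most $s_\mu+a_V(f_\mu)$. If $\mu$ is not free, it is also at most $s_\mu+2\sqrt\eta\,E_\pi f_\mu$. Summing over the classes gives the first inequality in

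$$\chi^2(q)\le\sum_{\mu\text{ free}}a_V(f_\mu)+2\sqrt\eta,\qquad H(q)\le\ln(N+1-k)+o(1). \tag{16}$$

The second holds because $o$ has mass $1-\eta$ and gives total probability at most $N\sqrt\eta$ to the free classes. By (15) and (16),

$$\frac2\beta F(q)\le\Lambda_k+o(1),\qquad \Lambda_k:=\frac{k+1}2+\frac2\beta\ln(N+1-k).$$

Now let $q$ be a maximizer. Compare it with the assignment that uses $K$ classes for an optimal $K$-cut of $G$ and spreads $o$ uniformly over the others. This gives

$$\frac2\beta F(q)\ge\Lambda_K-\frac{tC_K}2-o(1). \tag{17}$$

We have $\Lambda_k-\Lambda_{k-1}=\frac12(1-B_k/\beta)$. The condition on $\beta$ thus implies $\Lambda_K-\Lambda_k\ge\tau/4$ for every $k\ne K$. On the other hand $tC_K/2\le tN/2\le\tau/10$. So $k=K$ for small $\eta$. Then (17) and the entropy bound in (16) give

$$\chi^2(q)\ge\frac{K+1-tC_K}2-o(1).$$

Move every vertex of $V$ to a most probable class, and leave $q(\cdot|o)$ unchanged. The free classes stay the same, and by Lemma 9 the value of $\chi^2$ does not decrease. Let $S_1,\dots,S_K$ be the subsets of $V$ sent to the free classes. Applying (16) to the new assignment, we get

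$$\sum_{i=1}^Ka_V(1_{S_i})\ge\frac{K+1-tC_K}2-o(1).$$

The left side ranges over a finite set that does not depend on $\eta$. For small $\eta$ the inequality therefore holds without the $o(1)$.

If some $S_i$ were empty, the left side would be at most $K/2$, contradicting $tC_K<1$. So all $S_i$ are nonempty. With $U=V\setminus\bigcup_i S_i$, formula (15) gives

$$\pi(U)+t\sum_i\phi(S_i)\le tC_K. \tag{18}$$

Let $S_1$ be the set of largest mass. Then $\pi(S_1\cup U)\ge1/K$. Adding $U$ to $S_1$ increases its cut weight by at most $links(U,V)$, so $\phi(S_1\cup U)\le\phi(S_1)+K\pi(U)$. It follows that $C_K\le\sum_i\phi(S_i)+K\pi(U)$.

Together with (18) this yields $\pi(U)\le tK\pi(U)$, and hence $U=\emptyset$. The sets $S_i$ therefore partition $V$, and by (18) the partition is optimal. □

### 4.1 Illustrative examples

Both examples concern Theorem 1 with $N=2$ and a fixed $\beta>\ln4$.

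**Example 7** *The ratio $C(A)/C_2$ can come arbitrarily close to $\beta/(\beta-\ln4)$, with $C(A)$ arbitrarily close to $1$.*

Fix $1/\beta<\alpha<(\ln4)/\beta$. Let $X\in\{0,1\}$, and let $y_1,y_2,y_3$ have masses $\eta$, $\sqrt\eta$ and $1-\eta-\sqrt\eta$. Let $z(y)=p(X=1|y)$ take the values $1$, $(1/\alpha-1)\sqrt\eta$ and $0$ at these points. Its mean is $\bar z=\eta/\alpha$. In terms of the class means $z_\mu=E(q_\mu z)/p_\mu$,

$$\chi^2(q)=\frac{\sum_\mu p_\mu(z_\mu-\bar z)^2}{\bar z(1-\bar z)}\le\frac{\|z-\bar z\|^2}{\bar z(1-\bar z)}=\lambda,\qquad u_1-u_2=\frac{(z-z_2)^2-(z-z_1)^2}{2\bar z(1-\bar z)}.$$

Let $\eta\to0$. Then $\lambda\to\alpha$, and the partition that isolates $y_1$ has $\chi^2\to\alpha$. Hence $C_2\to1-\alpha$.

For small $\eta$ we have $\beta\lambda>1$, so a maximizer is not uniform, and $z_1\ne z_2$ by (3). Also $h(p_1)\ge H(q)\ge\ln2-\beta\lambda/2$, and the right side has a positive limit. The class masses are therefore bounded below, and $0\le z_\mu\le\bar z/p_\mu=O(\eta)$.

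It follows that $y_1$ and $y_2$ are rounded to the class with the larger mean, and $y_3$ to the other. This partition has $\chi^2=O(\sqrt\eta)$, so $C(A)\to1$. Finally let $\alpha\uparrow(\ln4)/\beta$.

**Example 8** *For any $0<s<\frac2\beta\ln(1+e^{-2\beta})$ there are distributions with $C_2=0$ and $C(A)$ arbitrarily close to $s$. Thus $Me^{-2\beta}$ in Theorem 1 cannot be replaced by $o(e^{-2\beta})$.*

Let $y_1,y_2$ each have mass $(1-\eta)/2$. On these points let $X$ be the output of a binary symmetric channel with correlation $\sqrt{1-s}$. Add a third point of mass $\eta$ with its own value of $X$. This point is isolated in the graph, so $C_2=0$. Write $\Phi=F-\beta/2=H-\frac\beta2C$.

Consider first the two-point system at $\eta=0$. The assignment that errs at each point with probability $r$ has $C=1-(1-s)(1-2r)^2\le s+4r$. Hence

$$\max\Phi\ge\max_r\big(h(r)-2\beta r\big)-\frac{\beta s}2=\ln(1+e^{-2\beta})-\frac{\beta s}2>0.$$

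Let $\psi(x)=h(\frac{1-x}2)+\frac\beta2(1-s)x^2$. A maximizer has $\|m\|<1$ by (3). By (13) it satisfies $F\le E\psi(m)$, strictly unless $\bar m=0$. Since $\psi$ is even, $F$ attains $\max\psi$ at some $m=(x,-x)$. So every maximizer has $\bar m=0$. It also has $m\ne0$, because the uniform assignment has $\Phi=\ln2-\beta/2<0$.

Now let $\eta\downarrow0$. Comparison with a two-point maximizer shows that $\max\Phi$ stays above a positive constant. Since $\Phi\le h(p_1)$, the class masses of maximizers stay bounded below. By continuity, every limit of maximizers is then a maximizer of the two-point system. For small $\eta$ every rounding therefore separates $y_1$ from $y_2$, and $C(A)\to s$.

## 5 Conclusions

The correspondence between annealing and the normalized cut does not require the limit $\beta\to\infty$. Once $\beta>\ln4$, global maximizers round to cuts within a factor $\beta/(\beta-\ln4)$ of the optimum, up to an exponentially small term, uniformly in the graph and in $N$. At high temperature, the spectral bifurcation is the true first transition for two classes, but it can be preceded by a jump when there are more. With one added vertex and one added class, a single cost function yields optimal $K$-cuts for all $2\le K\le N$ on prescribed temperature intervals. It remains open for which graphs local continuation reaches these maximizers.

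## 6 Appendix

The first Lemma combines the Gibbs equations of deterministic annealing [6] with the monotonicity of Lloyd's assignment step [13,10]. We include a proof to cover empty classes.

**Lemma 9** *A maximizer $q$ has positive class masses and satisfies (3). Moving any set of vertices to most probable classes does not decrease $\chi^2$, and every rounding satisfies (4).*

**Proof.** Let $f\ge0$ and let $k$ be any function. Expanding $\langle f-(Ef)k,R(f-(Ef)k)\rangle\ge0$ gives

$$a(f)\ge2\langle f,Rk\rangle-(Ef)\langle k,Rk\rangle,$$

with equality if $f=(Ef)k$. The case $f=0$ is trivial. Thus $a$ is a maximum of linear functions and is subadditive. In particular, splitting a class does not decrease $\chi^2$.

For each $\mu$ take $k=q_\mu/p_\mu$. If $p_\mu=0$, take $k=0$ and set $u_\mu=0$. For every assignment $q'$ we obtain

$$\chi^2(q')+1\ge2E\sum_\mu q'_\mu u_\mu,$$

with equality at $q'=q$. So $q$ maximizes $H(q')+\beta E\sum_\mu q'_\mu u_\mu$. The unique maximizer of this expression is the Gibbs assignment, which is strictly positive. This proves (3).

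Since $\beta u_\mu-\ln q_\mu$ does not depend on $\mu$, it follows that

$$\chi^2(q')-\chi^2(q)\ge\frac2\beta E\sum_\mu(q'_\mu-q_\mu)\ln q_\mu.$$

At a vertex moved to a most probable class, the inner sum equals $H(T|Y=y)+\ln\max_\mu q_\mu(y)\ge0$. Moving all vertices, and then splitting classes if necessary, gives (4). □

**Proof of Proposition 2.** As in Fano's inequality and the entropy diagrams of [15], we compare with a distribution having one large atom and equal small atoms.

Fix $y$ and let $S=\sum_\mu\sqrt{q_\mu(1-q_\mu)}$. By the Cauchy–Schwarz inequality and $\sum_\mu p_\mu=1$, we have $S^2\le g$. It therefore suffices to prove the claims with $S^2$ in place of $g$. The case $\delta=0$ is trivial.

Discard the zero coordinates and put $x_\mu=\sqrt{(1-q_\mu)/q_\mu}$. Then

$$H_y:=H(T|Y=y)=\sum_\mu q_\mu\ln(1+x_\mu^2),\qquad S=\sum_\mu q_\mu x_\mu.$$

The function $\ln(1+x^2)$ is concave on $[1,\infty)$.

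Suppose first that all $q_\mu\le1/2$. Then all $x_\mu\ge1$, so $S^2\ge1=b$. Jensen's inequality gives

$$H_y\le\ln(1+S^2)=\Psi(S^2)\le\ln2+\frac{S^2-1}2,$$

as required.

Otherwise one class has probability $1-\delta>1/2$, and every other class has $x_\mu\ge\sqrt{(1-\delta)/\delta}>1$. Let $\bar x$ be the mean of these other $x_\mu$ with weights $q_\mu/\delta$, and put $k_0=\delta(1+\bar x^2)\ge1$. Applying Jensen's inequality to these classes gives

$$H_y\le h(\delta)+\delta\ln k_0,\qquad S^2=\omega(k_0),\qquad \omega(k):=\delta\big(\sqrt{1-\delta}+\sqrt{k-\delta}\big)^2.$$

We have $\omega(1)=b$. The Cauchy–Schwarz inequality for the vectors $(\sqrt{1-\delta},\sqrt\delta)$ and $(\sqrt\delta,\sqrt{k-\delta})$ gives $\omega(k)\le k$. For $k\ge1$,

$$k^2(1-\delta)-(k-\delta)=(k-1)\big(k-\delta(k+1)\big)\ge0,$$

and therefore

$$\omega'(k)=\delta\Big(1+\sqrt{\frac{1-\delta}{k-\delta}}\Big)\ge(k+1)\frac\delta k.$$

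In particular $S^2\ge b$, and

$$\delta\ln k_0\le\int_1^{k_0}\frac{\omega'(k)}{k+1}\,dk.$$

Since $1/(k+1)\le1/2$, the integral is at most $(S^2-b)/2$. Since $1/(k+1)=\Psi'(k)\le\Psi'(\omega(k))$, it is also at most $\Psi(S^2)-\Psi(b)=\Psi(S^2)-h(\delta)$. Both bounds follow. □

**Lemma 10** *Let $q$ have positive class masses, and suppose that $\sigma=C(q)-Eb<88^{-2}$. If two classes $\mu\ne\nu$ have masses at least $1/88$, then*

$$\Big|\frac{c_\mu}{p_\mu}-\frac{c_\nu}{p_\nu}\Big|=O(\sigma^{1/4}),$$

*with an absolute implied constant.*

**Proof.** The inequalities (7) hold for every such $q$. Let $x,x'$ be the two largest class masses and put $\rho=4xx'/(x+x')$, so that

$$1-\rho=(1-x-x')+\frac{(x-x')^2}{x+x'}. \tag{19}$$

At every vertex $\sum_{i<j}q_iq_j\ge\delta(1-\delta)$. If $\max_i q_i\ge1/2$, the pairs containing a largest coordinate already give this. Otherwise the sum equals $(1-\sum_i q_i^2)/2\ge1/4$. Hence

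$$g=\sum_{i<j}\Big(\frac1{p_i}+\frac1{p_j}\Big)q_iq_j\ge\frac b\rho.$$

So $Eb\le\rho\,C(q)$, that is, $\sigma\ge(1-\rho)C(q)$.

If $C(q)\le\sqrt\sigma$, both ratios in the statement lie in $[0,88\sqrt\sigma]$, and we are done. Otherwise $1-\rho\le\sqrt\sigma$. By (19), the classes other than the two largest have total mass at most $\sqrt\sigma<1/88$. Thus $\mu$ and $\nu$ are the two largest classes, and $|p_\mu-p_\nu|\le\sigma^{1/4}$.

Now $p_\mu c_\mu=\sum_{i\ne\mu}\langle q_\mu,Rq_i\rangle$ and $0\le\langle q_\mu,Rq_i\rangle\le p_i$, and likewise for $\nu$. Both $p_\mu c_\mu$ and $p_\nu c_\nu$ therefore lie within $\sqrt\sigma$ of $\langle q_\mu,Rq_\nu\rangle\in[0,1]$. Dividing by $p_\mu^2$ and $p_\nu^2$ respectively, and using $|p_\mu^{-2}-p_\nu^{-2}|=O(\sigma^{1/4})$, proves the Lemma. □

## References

[1] T. Gedeon, A. E. Parker, C. Campion and Z. Aldworth, Annealing and the normalized N-cut, *Pattern Recognition* 41 (2008).

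[2] J. Shi and J. Malik, Normalized cuts and image segmentation, *IEEE Trans. Pattern Analysis and Machine Intelligence* 22 (2000) 888–905.

[3] S. X. Yu and J. Shi, Multiclass spectral clustering, *International Conference on Computer Vision*, 2003.

[4] J. R. Lee, S. Oveis Gharan and L. Trevisan, Multi-way spectral partitioning and higher-order Cheeger inequalities, arXiv:1111.1055.

[5] Y. Li, A sharp higher-order Cheeger inequality, arXiv:2609.35369.

[6] K. Rose, Deterministic annealing for clustering, compression, classification, regression, and related optimization problems, *Proc. IEEE* 86 (1998) 2210–2239.

[7] A. E. Parker, A. G. Dimitrov and T. Gedeon, Symmetry breaking in soft clustering decoding of neural codes, *IEEE Trans. Information Theory* 56 (2010).

[8] T. Gedeon, A. E. Parker and A. G. Dimitrov, The mathematical structure of information bottleneck methods, *Entropy* 14 (2012) 456–479.

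[9] A. Raj and C. H. Wiggins, An information-theoretic derivation of min-cut based clustering, arXiv:0811.4208.

[10] I. S. Dhillon, Y. Guan and B. Kulis, Kernel k-means, spectral clustering and normalized cuts, *Proc. ACM SIGKDD*, 2004.

[11] F. de J. Felix Arredondo, M. A. Ucan Puc and C. Astengo Nouguez, K-means as the zero-temperature limit of normalized RBF assignments: rates, trajectories, and exact recovery with entmax, arXiv:2603.04625.

[12] J. Weed, An explicit analysis of the entropic penalty in linear programming, arXiv:1806.01879.

[13] S. P. Lloyd, Least squares quantization in PCM, *IEEE Trans. Information Theory* 28 (1982) 129–137.

[14] F. Y. Wu, The Potts model, *Reviews of Modern Physics* 54 (1982) 235–268.

[15] P. Harremoës and F. Topsøe, Inequalities between entropy and index of coincidence derived from information diagrams, *IEEE Trans. Information Theory* 47 (2001) 2944–2960.
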